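# On the Long-Time Behavior of the Value Function of Stochastic Convex Bolza Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the value function of a non-anticipative convex Bolza problem on $\mathbb R^n$ with stationary data behaves as the horizon $N$ grows. The states are bounded, a weak form of strict feasibility holds, and the noise has a trivial remote past. No strict convexity, smoothness, recourse, irreducibility or Markov property is assumed. We prove that there are a constant $\lambda$ and a single deterministic orthogonal $n\times n$ matrix $O$, both independent of the terminal cost, such that the value function minus $N\lambda$ is asymptotically a continuous function of $O^N$. The same holds for its subdifferential and for the iterates of the Bellman operator. Thus the evolution is asymptotically quasi-periodic, with at most $\lfloor n/2\rfloor$ frequencies. Every orthogonal matrix occurs. We deduce convergence for smooth Lagrangians, asymptotic periodicity for submodular ones, and a spectral convergence test for constrained linear-convex control problems.

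**Keywords:** Convex Bolza problems, stochastic difference equations, value iteration, quasi-periodicity, von Neumann facet

## 1 Introduction

We consider, for large $N$, the problem
$$\text{Minimize }\ \mathbb E\Big[\sum_{t=1}^N L_t(\omega,x_{t-1},\Delta x_t)\Big]+g(\mathbb E[x_N])\quad\text{subject to }\ \mathbb E[x_0]=\xi, \tag{P}$$
over bounded adapted processes in $\mathbb R^n$. Here $\Delta x_t=x_t-x_{t-1}$, the terminal cost $g$ is convex, and the Lagrangians form a stationary sequence of jointly convex, extended-valued integrands. The optimal value is denoted by $\mathbf V_N(\xi)$.

Álvarez, Deride and Hermosilla [2], building on the duality theory of [19], describe $\partial\mathbf V_N$ for fixed $N$ through a stochastic Hamiltonian system. Their result is a stochastic version of the method of characteristics of Rockafellar and Wolenski [21]. Our goal is to find where this evolution of subgradients leads when $N\to\infty$.

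The classical answers rest on strictness. For deterministic problems, Rockafellar's saddle point theorem [18] requires a strictly concave-convex Hamiltonian; see also [11]. Stochastic turnpike theorems use uniform strict convexity [4] or strict dissipativity [22]. Such hypotheses typically fail for piecewise linear costs, and then $\mathbf V_N-N\lambda$ need not converge. In the deterministic case it is known that optimal paths may cycle on the von Neumann facet [15]. Leizarowitz [13] related the convergence of paths of a convex differential inclusion to the absence of elliptic solutions.

Outside the convex setting, value iteration is asymptotically periodic when there are finitely many states and actions [23]. Akian and Gaubert [1] showed that the period is the order of a permutation of the states. On continuous state spaces, convergence is usually derived from ergodicity of the controlled process; see [3] for a recent result. For Tonelli Lagrangians it holds in the autonomous case [8] and fails in the time-periodic one [9]. We know of no description of the possible oscillations for general stochastic convex problems.

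The main contribution of this paper is such a description. Theorems 4.4 and 4.5 show that
$$\mathbf V_N=N\lambda+\Psi(O^N)+o(1),$$
where $\Psi$ is continuous and $O$ is a deterministic orthogonal $n\times n$ matrix that does not depend on $g$. The noise may have infinite memory, and the Bellman operator acts on a space of random convex functions. Nevertheless, the oscillations that survive are those of one linear isometry of the state space. Every such isometry occurs. We also identify $O$ in several cases, and in particular we give convergence criteria that need no strict convexity.

Several ingredients are borrowed. Relaxed stationary trajectories are the minimizing measures of Mather and Mañé [14]. The plan of proving convergence on a minimizing set and then propagating it comes from weak KAM theory [6]. Mixing a trajectory with an interior one goes back to Gale [10]. Our use of the remote past is in the spirit of the theory of random walks on compact groups [12] and of group extensions [16]. The new steps are the reduction of the optimal dynamics to one matrix (Section 3) and a martingale argument that tolerates hard constraints (Section 4). Section 5 treats linear-convex problems.

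### 1.1 Notation and essentials

We write $|\cdot|$ for the Euclidean norm and $u^*$ for the Fenchel conjugate. For a convex set $K$, $\operatorname{ri}K$ is its relative interior and $\vec K$ is the subspace parallel to its affine hull. Four standard facts will be used.

**(E1)** For a compact convex set $\mathbf X$, let $\mathscr C$ be the set of proper l.s.c. convex functions with domain in $\mathbf X$. Their conjugates are equi-Lipschitz, so $\mathscr C$ is a Polish space under
$$\mathsf d(u,u')=\sup_\eta\frac{|u^*(\eta)-u'^*(\eta)|}{1+|\eta|^2}.$$
For random elements, $\mathbb E[\mathsf d(u_i,u_i')]\to0$ if and only if $u_i^*(\eta)-u_i'^*(\eta)\to0$ in $L^1$ for each $\eta$. The map $(x,u)\mapsto u(x)$ is l.s.c. Convergence $u_i\to u$ in $\mathscr C$ is epi-convergence. It implies uniform convergence on compact subsets of $\operatorname{int}\operatorname{dom}u$ and graphical convergence of the subdifferentials [20, Thms. 7.17, 11.34, 12.35].

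**(E2)** Let $m$ be a probability measure with compact convex support $K$. Convex functions on $K$ that are bounded in $L^1(m)$ are locally uniformly bounded, hence locally equi-Lipschitz, on $\operatorname{ri}K$. Indeed, by Markov's inequality, each ball centered in $K$ contains a point where the absolute value of a given function is at most a constant depending only on the ball. Small balls at the vertices of a simplex give a local upper bound, and one more ball gives a lower bound.

**(E3)** Let $Y$ be Polish, and let $\nu_i$ be probabilities on $\Omega\times Y$ with a fixed first marginal and tight second marginals. A subsequence converges *stably*, that is, against all bounded measurable functions that are continuous in $y$. The limit satisfies $\int h\,d\nu\le\liminf\int h\,d\nu_i$ whenever $h$ is measurable, l.s.c. in $y$, and bounded below by a summable function of $\omega$ [5].

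**(E4)** Let $\mathsf U$ be an invertible linear isometry of a complex Banach space, and suppose $\{\mathsf U^NZ\}_{N\ge0}$ is relatively compact. For $|z|=1$ the limit $Z^{(z)}=\lim_k\frac1k\sum_{N<k}z^{-N}\mathsf U^NZ$ exists and satisfies $\mathsf UZ^{(z)}=zZ^{(z)}$. Moreover, $Z$ lies in the closed span of these vectors. This is the approximation theorem for almost periodic sequences; see [7, Ch. 16].

## 2 Stationary Convex Bolza Problems

Let $\{w_t\}_{t\in\mathbb Z}$ be a stationary process with values in a standard Borel space. We realize it on its path space $(\Omega,\mathscr A,\mu)$, with shift $\theta$. Let $\mathscr G_t$ be generated by $\{w_r\}_{r\le t}$ and the null sets, and let $\mathbb E^t$ be the regular conditional expectation given $\mathscr G_t$. Stationarity of the Lagrangians means that
$$L_t(\omega,x,v)=\ell(\theta^{t-1}\omega,x,x+v).$$
We write $\ell_t(x,y)=\ell(\theta^{t-1}\omega,x,y)$, and we often omit $\omega$. The following conditions and the two assumptions below are in force throughout.

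**(A)** $\ell$ is a normal convex integrand with respect to $\mathscr G_1$.

**(B)** There are a summable $a>0$ and a bounded set $\mathbf X$ such that a.s. $\ell\ge-a$ and $\operatorname{dom}\ell\subset\mathbf X\times\mathbf X$.

**Assumption 2.1.** The $\sigma$-field $\bigcap_t\mathscr G_t$ is trivial.

This holds for deterministic problems, independent noise, aperiodic positive Harris chains, and causal functions of these. It implies that $\theta$ is mixing.

**Assumption 2.2.** There are a bounded $\mathscr G_0$-measurable $\hat x$, a norm $\|\cdot\|$, and constants $\varepsilon>0$ and $\kappa\in[0,1)$ with the following property. Almost surely, for every $x$ with $\|x-\hat x\|\le\varepsilon$ there is $y$ such that
$$\|y-\hat x\circ\theta\|\le\kappa\|x-\hat x\|\quad\text{and}\quad\ell(x,y)\le a .$$

The strict feasibility condition [2, Assumption 2.5], imposed along a stationary trajectory, gives this with $\kappa=0$. The weaker form above also covers stabilizable control systems.

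Replacing $x_t$ by $x_t-\hat x\circ\theta^t$, we assume in all proofs that $\hat x=0$. We scale the norm so that $|\cdot|\le\|\cdot\|$, denote its closed unit ball by $\mathbb B$, and take $\mathbf X=\rho\mathbb B$. For $u\in\mathscr C$ put
$$\beta(u)=\max\Big\{-\min u,\ \sup_{\varepsilon\mathbb B}u\Big\}.$$
This function is l.s.c. and dominates $|u^*(0)|$, so its level sets are compact.

Let $\mathscr U$ be the class of $\mathscr G_0$-measurable random elements $u$ of $\mathscr C$ with $\beta(u)$ summable. Define
$$(\mathcal Tu)(x)=\mathbb E^0\Big[\min_y\{\ell(\omega,x,y)+u(\theta\omega,y)\}\Big],\qquad \mathcal P\zeta=\mathbb E^0[\zeta\circ\theta].$$
The Bellman operator $\mathcal T$ maps $\mathscr U$ into itself. It is monotone, and $\mathcal T(u+\zeta)=\mathcal Tu+\mathcal P\zeta$ for summable $\mathscr G_0$-measurable $\zeta$. Every adapted trajectory satisfies
$$(\mathcal T^ku)(x_0)\le\mathbb E^0\Big[\sum_{t=1}^k\ell_t(x_{t-1},x_t)+u(\theta^k\omega,x_k)\Big], \tag{2.1}$$
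with equality if each step is a measurable selection of minimizers in the recursion. For the measurability involved, see [20, Ch. 14] and [17].

Besides (P), we study the iterates $\mathcal T^Nf$ of a *random terminal cost* $f$. By this we mean the restriction to $\mathbf X$ of a $\mathscr G_0$-measurable finite convex function on $\mathbb R^n$ that is summable at each point. Then $\sup_{\mathbf X}|f|$ is summable.

### 2.1 The optimal facet

**Definition 2.3.** A *relaxed stationary trajectory* is a $\mathscr G_1$-measurable random probability $\pi_\omega$ on $\mathbf X\times\mathbf X$ whose second marginal is a.s. the first marginal of $\pi_{\theta\omega}$. Its *cost* is $\mathbb E\int\ell\,d\pi_\omega$. The infimum of the costs is denoted by $\lambda$.

The first marginal $m_\omega$ is then $\mathscr G_0$-measurable. The zero trajectory has finite cost, and the defining conditions are stably closed. By (E3), $\lambda$ is finite and attained.

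**Lemma 2.4.** *Let $\{x^i_t\}_{t=0}^{k_i}$ be adapted trajectories in $\mathbf X$, with $k_i\to\infty$, and set*
$$\pi^i_\omega=\frac1{k_i}\sum_{t<k_i}\delta_{(x^i_t,x^i_{t+1})(\theta^{-t}\omega)} .$$
*Any stable limit of $\pi^i$ is a relaxed stationary trajectory. Its cost is at most $\liminf k_i^{-1}\mathbb E\sum_{t=1}^{k_i}\ell_t(x^i_{t-1},x^i_t)$, taken along the convergent subsequence.*

*Proof.* Each $\pi^i$ is $\mathscr G_1$-measurable, and so is the limit. For a bounded test function $h$, the quantity $\mathbb E\int[h(\theta\omega,y)-h(\omega,x)]\,d\pi^i_\omega$ telescopes and is $O(1/k_i)$. This gives the condition on the marginals. The bound on the cost is (E3). ∎

**Proposition 2.5.** *There is an optimal relaxed stationary trajectory $\pi$ whose support $F(\omega)$ has the following properties almost surely.*

1. *For each optimal $\pi'$, the support of $\pi'_\omega$ is a.s. contained in $F(\omega)$.*
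2. *$F(\omega)$ is convex and $\pi_\omega(\operatorname{ri}F(\omega))=1$.*
3. *If $\ell=\ell^0+\varphi\circ M$, with $\ell^0$ convex, $\varphi$ finite and strictly convex, and $M$ linear, then $M$ vanishes on $\vec F(\omega)$.*

*Proof.* Let $\{G_j\}$ be a countable base of $\mathbf X\times\mathbf X$. Countable mixtures of optimal trajectories are optimal. Hence $\sum_j2^{-j}\mu\{\pi_\omega(G_j)>0\}$ attains its maximum over optimal $\pi$. Mixing a maximizer with $\pi'$ proves item 1.

Given $\omega$, take independent samples $\xi_1,\xi_2,\dots$ from this maximizer, and let $\tilde\pi_\omega$ be the law of $\sum_j2^{-j}\xi_j$. It is a relaxed stationary trajectory, and it is optimal by Jensen's inequality. Its support contains $\frac12(F+F)\supset F$, and lies in $F$ by item 1. So $F$ is convex and is the support of $\tilde\pi_\omega$.

If $\sum_j2^{-j}\xi_j$ lies on the relative boundary of $F$, then all the $\xi_j$ lie in one proper exposed face. This has probability zero, since the $\xi_j$ are a.s. dense in $F$. Replacing $\pi$ by $\tilde\pi$ gives item 2.

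Finally, the law of $\frac12(\xi_1+\xi_2)$ has cost at least $\lambda$. Under the hypothesis of item 3 this forces $M\xi_1=M\xi_2$ a.s. ∎

We fix this $\pi$ and call $F$ the *optimal facet*. Let $K(\omega)$ be the support of $m_\omega$. The two coordinate projections map $F(\omega)$ onto $K(\omega)$ and $K(\theta\omega)$. The same is therefore true of the relative interiors and of the parallel subspaces. In particular $m_\omega(\operatorname{ri}K(\omega))=1$.

Let $\bar x(\omega)$ be the barycenter of $m_\omega$, and put $\bar x_t=\bar x\circ\theta^t$. Jensen's inequality gives $\mathbb E[\ell(\bar x_0,\bar x_1)]=\lambda$. Subtracting $\ell(\bar x_0,\bar x_1)$ from $\ell$ and enlarging $a$, we assume in the proofs below that
$$\ell(\bar x_0,\bar x_1)=0,\qquad\lambda=0. \tag{2.2}$$

### 2.2 Uniform estimates

Because of the constraints, the functions $\mathcal T^Nf$ need not be equicontinuous near $K(\omega)$. We shall evaluate them on small balls pulled towards the origin. Let $\sigma=(1+\kappa)/2$. For $s\in(0,1]$ and $x\in\mathbf X$ set
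$$S_su(x)=\sup_{\|e\|\le\varepsilon}u((1-s)x+se),\qquad S'_su(x)=\sup_{\|e\|\le\sigma\varepsilon}u((1-s)x+se).$$
By lower semicontinuity the suprema may be taken over countable dense sets, so both operators preserve $\mathscr U$. Convexity gives
$$u((1-s)x)\le S'_su(x)\le S_su(x)\le u(x)+2s\beta(u). \tag{2.3}$$

**Lemma 2.6.** *There are $q\in(0,1)$ and a summable $\mathscr G_0$-measurable $b>0$ such that*
$$S_s\mathcal T^ku\le\mathcal T^kS'_{s'}u+sb+s'\mathcal P^kb \tag{2.4}$$
*for all $u\in\mathscr U$, $k\ge1$ and $s,s'\in(0,1]$ with $q^k\le s'/s\le q^{-k}$.*

*Proof.* Choose $q$ such that $(q^{-1}-1)\rho+\kappa\varepsilon/q\le\sigma\varepsilon$, and suppose first that $k=1$. Let $x,y\in\mathbf X$ and $\|e\|\le\varepsilon$. Assumption 2.2 provides $e'$ with $\|e'\|\le\kappa\varepsilon$ and $\ell(e,e')\le a$. The point $y'=(1-s)y+se'$ satisfies
$$\ell((1-s)x+se,y')\le\ell(x,y)+2sa,\qquad\|y'-(1-s')y\|\le|s-s'|\rho+s\kappa\varepsilon\le s'\sigma\varepsilon .$$
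Thus $u(\theta\omega,y')\le S'_{s'}u(\theta\omega,y)$. Minimize in $y$, apply $\mathbb E^0$, and take the supremum in $e$. The result is
$$S_s\mathcal Tu\le\mathcal TS'_{s'}u+2s\,\mathbb E^0[a].$$
For general $k$, iterate this inequality along $s_t=\max\{sq^t,s'q^{k-t}\}$, using $S'_{s_t}\le S_{s_t}$. Since $s_0=s$ and $s_k=s'$, we obtain (2.4) with $b=2\,\mathbb E^0\big[\sum_{t\in\mathbb Z}q^{|t|}a\circ\theta^t\big]$. ∎

We write $\bar b=\mathbb E[b]$. We fix a random terminal cost $f$ and put $U_N=\mathcal T^Nf$, under the normalization (2.2). Note that the images of a uniformly integrable family under all the powers of $\mathcal P$ are again uniformly integrable.

**Lemma 2.7.**

1. *There is a summable $b_0$ such that $\iota_N:=\min\mathcal T^N0\ge-b_0-\mathcal P^Nb_0$ for all $N$.*
2. *$U_N(0)\le b+\mathcal P^N(b+\sup_{\varepsilon\mathbb B}f)$, and the family $\{\beta(U_N)\}$ is uniformly integrable.*
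3. *For each $s\in(0,1]$ there are $j\ge1$ and a uniformly integrable family $\{\zeta_{N,N'}\}$ such that $S_sU_{N'}\le U_N+\zeta_{N,N'}$ for all $N,N'\ge j$.*

*Proof.* By (2.1) and (2.2), $\iota_N\le0$. Evaluating (2.4), with $s=s'=1$, at a minimizer of $\mathcal T^k0$ gives
$$\sup_{\varepsilon\mathbb B}\mathcal T^ku\le\iota_k+b+\mathcal P^k\Big(b+\sup_{\varepsilon\mathbb B}u\Big). \tag{2.5}$$
By iteration, $\mathbb E[\iota_{jk}]\le j(\mathbb E[\iota_k]+2\bar b)$. Lemma 2.4 shows that $\liminf\mathbb E[\iota_N]/N\ge\lambda=0$. Hence $\mathbb E[\iota_k]\ge-2\bar b$.

For $N>k$, apply (2.5) first over $N-k$ steps and then over $k$ steps. This gives $\iota_N\le\iota_k+b+2\mathcal P^kb+\mathcal P^Nb$, and therefore
$$-\iota_k\le b+2\mathcal P^kb+\liminf_N(\mathcal P^Nb-\iota_N).$$
The last term is summable by Fatou's lemma, which proves item 1. Item 2 follows from (2.5) and from $U_N\ge\iota_N-\mathcal P^N\sup_{\mathbf X}|f|$.

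For item 3, choose $j\ge1$ with $q^j\le s$. We have $S_1'U_{N'-j}\le U_{N-j}+\beta(U_{N-j})+\beta(U_{N'-j})$. So (2.4), with $s'=1$, gives the claim with
$$\zeta_{N,N'}=b+\mathcal P^j\big(b+\beta(U_{N-j})+\beta(U_{N'-j})\big).\qquad∎$$

## 3 Rigidity of the optimal facet

Given $\omega$, let $\mathbb Q_\omega$ be the law of the Markov chain $\{X_t\}_{t\in\mathbb Z}$ for which $(X_t,X_{t+1})$ has law $\pi_{\theta^t\omega}$. The measure $\mu(d\omega)\mathbb Q_\omega(dX)$ is invariant under the joint shift. We keep the symbols $\theta$ and $\mathbb E$ on this larger space, and set $\mathscr H_t=\mathscr G_t\vee\sigma(X_r:r\le t)$.

The $\mathbb Q_\omega$-law of $\{X_r\}_{r\le t}$ is $\mathscr G_t$-measurable. Hence $\mathscr H_t$ and $\mathscr A$ are conditionally independent given $\mathscr G_t$. This has three consequences.

- The formula $\mathcal PY=\mathbb E[Y\circ\theta\mid\mathscr H_0]$ extends $\mathcal P$.
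- Inequality (2.1) holds for $X$, with conditioning on $\mathscr H_0$.
- The $\sigma$-field $\mathscr H_{-\infty}=\bigcap_t\mathscr H_t$ is **independent of $\mathscr A$**. Indeed, for summable $\mathscr A$-measurable $\zeta$, Assumption 2.1 gives $\mathbb E[\zeta\mid\mathscr H_t]=\mathbb E^t[\zeta]\to\mathbb E[\zeta]$ as $t\to-\infty$.

**Definition 3.1.** A complex number $z$ with $|z|=1$ is an *eigenvalue of the facet* if there is a measurable complex function $\phi(\omega,x)$, continuous on $\operatorname{ri}K(\omega)$, such that $0<\mathbb E|\phi(\omega,X_0)|<\infty$ and
$$\phi(\theta\omega,X_1)=z\,\phi(\omega,X_0)\quad\text{a.s.} \tag{3.1}$$
A matrix $O$ belonging to a compact matrix group *governs the facet* if, for every eigenvalue $z$ and all integers $k_i$, the convergence $O^{k_i}\to I$ implies $z^{k_i}\to1$.

There are only countably many eigenvalues, since they are eigenvalues of a measure-preserving map of a standard probability space.

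**Proposition 3.2.** *The facet is governed by an orthogonal $n\times n$ matrix.*

*Proof.* We work on a $\theta$-invariant set of full measure.

*Step 1: an isometric quotient.* Call a finite sequence $\{h_t\}$ a *chain* if $(h_t,h_{t+1})\in\vec F(\theta^t\omega)$ at each step. Let $D^+(\omega)$ consist of the vectors $h_0$ that start a chain $h_0,\dots,h_j=0$. Let $D^-(\omega)$ consist of those that end a chain $0=h_{-j},\dots,h_0$. Both are subspaces of $\vec K(\omega)$, since chains can be padded with zeros. Put $D=D^++D^-$. We claim that for $(h,h')\in\vec F(\omega)$,
$$h\in D(\omega)\iff h'\in D(\theta\omega).$$
Suppose $h=h^++h^-$ with $h^\pm\in D^\pm(\omega)$. There is $h_1\in D^+(\theta\omega)$ with $(h^+,h_1)\in\vec F(\omega)$. Then $(h^-,h'-h_1)\in\vec F(\omega)$, so $h'-h_1\in D^-(\theta\omega)$. The converse is symmetric.

It follows that $\vec F(\omega)$ induces an isomorphism from $\vec K(\omega)/D(\omega)$ onto $\vec K(\theta\omega)/D(\theta\omega)$. By ergodicity these spaces have a constant dimension $d\le n$. All the subspaces are measurable in $\omega$: the space $\vec F(\omega)$ is the range of the covariance matrix of $\pi_\omega$, and the others are obtained from its shifts by countably many linear operations.

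Choose measurably a linear map $\Lambda(\omega):\mathbb R^n\to\mathbb R^d$ whose restriction to $\vec K(\omega)$ has kernel $D(\omega)$. Normalize it so that $\Lambda(\omega)x$ has covariance $I$ under $m_\omega$. There is then a matrix $J(\omega)$ with
$$\Lambda(\theta\omega)h'=J(\omega)\Lambda(\omega)h\qquad\text{for all }(h,h')\in\vec F(\omega). \tag{3.2}$$
Take $(h,h')=(X_0-\bar x_0,X_1-\bar x_1)$ and compare covariances under $\mathbb Q_\omega$. This shows that $J(\omega)$ is orthogonal.

*Step 2: eigenfunctions factor through the quotient.* By continuity, (3.1) gives $\phi(\theta\omega,y)=z\phi(\omega,x)$ for all $(x,y)\in\operatorname{ri}F(\omega)$. Let $x_0\in\operatorname{ri}K(\omega)$, and let $h_0,\dots,h_j=0$ be a chain. There is a path $x_0,\dots,x_j$ with $(x_t,x_{t+1})\in\operatorname{ri}F(\theta^t\omega)$. For small $|r|$, the path $x_t+rh_t$ has the same property and the same endpoint. Hence $\phi(\omega,x_0+rh_0)=\phi(\omega,x_0)$.

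So $\phi(\omega,\cdot)$ is constant on segments of $\operatorname{ri}K(\omega)$ with direction in $D^+(\omega)$. The same argument applies to $D^-(\omega)$. Combining two short segments, we get the same conclusion for directions in $D(\omega)$. On $\operatorname{ri}K(\omega)$, therefore, $\phi(\omega,x)$ is a continuous function of $\Lambda(\omega)x$.

*Step 3: Fourier transforms.* For $p\in\mathbb R^d$ define
$$\hat\phi(\omega,p)=\int e^{\mathrm i\,p\cdot\Lambda(\omega)(x-\bar x(\omega))}\phi(\omega,x)\,m_\omega(dx).$$
The quantity $\int|\phi|\,dm_\omega$ is $\theta$-invariant, so it is a.s. a positive constant. By Step 2, $\hat\phi(\omega,\cdot)$ is the Fourier transform of a nonzero finite measure. It is thus continuous and not identically zero. Let $J_N(\omega)=J(\theta^{N-1}\omega)\cdots J(\omega)$. By (3.1) and (3.2),
$$\hat\phi(\theta^N\omega,p)=z^N\hat\phi(\omega,J_N(\omega)^\top p). \tag{3.3}$$

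*Step 4: recurrence.* Enumerate the eigenvalues as $z_j$, with eigenfunctions $\phi_j$. By recurrence in a compact group, there are $M_i\to\infty$ with $z_j^{M_i}\to z_j$ for every $j$.

If $\mu(G)>0$, then a.s. $\theta^{M_i}\omega\in G$ infinitely often. Indeed, let $G'$ be the event that this fails for all $i\ge i_0$. Mixing gives $0=\mu(G'\cap\theta^{-M_i}G)\to\mu(G')\mu(G)$.

Consider the map $\omega\mapsto\{\hat\phi_j(\omega,\cdot)\}_j$, with values in a countable power of $C(\mathbb R^d)$. Apply the last observation to the preimages of a countable base. We find an $\omega$ and a subsequence along which $\hat\phi_j(\theta^{M_i}\omega,\cdot)\to\hat\phi_j(\omega,\cdot)$ for every $j$. We may also assume that $J_{M_i}(\omega)\to O$, an orthogonal matrix. Passing to the limit in (3.3) and iterating,
$$\hat\phi_j(\omega,p)=z_j^k\,\hat\phi_j(\omega,(O^k)^\top p)\qquad\text{for all }k\in\mathbb Z .$$
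Choosing $p$ with $\hat\phi_j(\omega,p)\ne0$ shows that $O$ governs the facet. Adding an identity block makes it $n\times n$. ∎

**Remark 3.3.** Steps 3 and 4 apply to any measurable $\Lambda$ with $\ker\Lambda\cap\vec K\subset D$ that satisfies (3.2) with $J(\omega)$ in a fixed compact matrix group. They produce a governing matrix in that group. If $J$ is constant, we may also require $J^{M_i}\to J$, and then $J$ itself governs the facet.

## 4 Long-time behavior of the value function

We first follow $U_N$ along the process $X$.

**Lemma 4.1.** *There are a constant $C$ and summable random variables $\bar Y$ and $Z$, with $Z$ measurable for $\mathscr H_{-\infty}$, such that $Z_N:=Z\circ\theta^N$ satisfies*
$$\limsup_{N\to\infty}\big\|U_N((1-s)X_0)-\bar Y-Z_N\big\|_{L^1}\le Cs\qquad\text{for all }s\in(0,1].$$
*Moreover, $U_N(X_0)$ is bounded in $L^1$.*

*Proof.* Let $\Sigma_k=\mathbb E[\sum_{t=1}^k\ell_t(X_{t-1},X_t)\mid\mathscr H_0]$. Then $\mathbb E[\Sigma_k]=0$, $\Sigma_k\ge\iota_k$, and $\Sigma_N=\Sigma_k+\mathcal P^k\Sigma_{N-k}$. Lemma 2.7 gives
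$$-b_0-\mathcal P^kb_0\le\Sigma_k\le\mathcal P^kb_0+\liminf_N(\Sigma_N+\mathcal P^Nb_0).$$
The last term is summable by Fatou's lemma, so $\{\Sigma_k\}$ is uniformly integrable. Its Cesàro means have a weak cluster point $\bar Y$ in $L^1$, and $\bar Y=\Sigma_1+\mathcal P\bar Y$. Hence $\Sigma_k=\bar Y-\mathcal P^k\bar Y$, and (2.1) becomes
$$(\mathcal T^ku)(X_0)-\bar Y\le\mathcal P^k\big(u(X_0)-\bar Y\big). \tag{4.1}$$
In particular $\mathbb E[U_N(X_0)]\le\mathbb E[f(X_0)]$. Together with Lemma 2.7, this proves the last assertion.

Put $Y_N^s=S_sU_N(X_0)-\bar Y$ and $\tilde Y_N^s=S'_sU_N(X_0)-\bar Y$. By (2.3), these variables are bounded in $L^1$ and $\tilde Y^s_N\le Y^s_N$. By (2.4) and (4.1), for fixed $s,s',M$ and all large $k$,
$$Y^s_{M+k}\le\mathcal P^k\tilde Y_M^{s'}+sb+s'\mathcal P^kb. \tag{4.2}$$
Let $\vartheta=\inf_{s',M}\big(\mathbb E[\tilde Y^{s'}_M]+s'\bar b\big)$, which is finite. Its definition and (4.2) give
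$$\mathbb E[\tilde Y^s_N]\ge\vartheta-s\bar b,\qquad\limsup_N\mathbb E[Y^s_N]\le\vartheta+s\bar b. \tag{4.3}$$

Choose $s_j\to0$ and $M_j$ with $\mathbb E[\tilde Y^{s_j}_{M_j}]\le\vartheta+2s_j\bar b$, and set
$$Z^j=\mathbb E\big[\tilde Y^{s_j}_{M_j}\mid\mathscr H_{-\infty}\big]\circ\theta^{-M_j}.$$
Let $\zeta_N$ be either $Y^s_N-Z^j\circ\theta^N$ or $\tilde Y^s_N-Z^j\circ\theta^N$. We have $\mathcal P^kY=\mathbb E[Y\mid\mathscr H_{-k}]\circ\theta^k$. Reverse martingale convergence and (4.2) therefore give $\limsup\mathbb E[\zeta_N^+]\le(s+s_j)\bar b$. By (4.3), $\mathbb E[\zeta_N]\ge-(s+2s_j)\bar b$. Since $|\zeta|=2\zeta^+-\zeta$,
$$\limsup_N\|\zeta_N\|_{L^1}\le(3s+4s_j)\bar b .$$
Comparing two indices $j$ and letting $s\to0$ shows that $\{Z^j\}$ is Cauchy in $L^1$. Let $Z$ be its limit. Asymptotically, both $Y_N^s$ and $\tilde Y_N^s$ are within $3s\bar b$ of $Z_N$ in $L^1$.

Finally, convexity gives $S'_su(x)\le\sigma S_su(x)+(1-\sigma)u((1-s)x)$. Hence
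$$0\le S_sU_N(X_0)-U_N((1-s)X_0)\le\frac{Y^s_N-\tilde Y^s_N}{1-\sigma},$$
and the lemma holds with $C=3\bar b+6\bar b/(1-\sigma)$. ∎

The variables $Z_N$ are independent of the noise. On the other hand, given the noise, $\bar Y+Z_N$ is close to a convex function of $X_0$. These two properties force almost periodicity.

**Lemma 4.2.** *If $O$ governs the facet and $O^{k_i}\to I$, then $Z_{k_i}\to Z$ in $L^1$.*

*Proof.* By Lemma 4.1, there are $s_N\to0$ such that the convex functions $\psi_N(\omega,x)=U_N(\omega,(1-s_N)x)$ satisfy
$$r_N:=\psi_N(\omega,X_0)-\bar Y-Z_N\to0\quad\text{in }L^1 .$$
Since $\mathscr H_{-\infty}$ is independent of $\mathscr A$, for a.e. $\omega$ the joint law of $\{Z_N\}$ under $\mathbb Q_\omega$ is its unconditional law.

Take any $N_i\to\infty$. Along a subsequence, $r_{N_i}\to0$ in $L^1(\mathbb Q_\omega)$ for a.e. $\omega$. Fix one such $\omega$ for which the laws agree and $\bar Y\in L^1(\mathbb Q_\omega)$. Then $\psi_{N_i}(\omega,\cdot)$ is bounded in $L^1(m_\omega)$. By (E2), a further subsequence converges on $\operatorname{ri}K(\omega)$, hence $m_\omega$-a.e. Along it, $Z_{N_i}$ is Cauchy in $\mathbb Q_\omega$-probability, and so in unconditional probability. These variables are identically distributed and summable, so they converge in $L^1$. Thus (E4) applies to $Z$.

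Let $z\ne1$ and $\phi_k=\frac1k\sum_{N<k}z^{-N}\psi_N$. Then $\phi_k(\omega,X_0)\to Z^{(z)}$ in $L^1$. Along a subsequence, this convergence and $\frac1k\sum_{N<k}|r_N|\to0$ both hold in $L^1(\mathbb Q_\omega)$ for a.e. $\omega$.

Split the real and imaginary parts of $z^{-N}$ into their positive and negative parts. This writes $\phi_k(\omega,\cdot)$ as a combination, with coefficients $\pm1,\pm\mathrm i$, of four convex functions that are bounded in $L^1(m_\omega)$. By (E2), the $\phi_k(\omega,\cdot)$ are locally bounded and equi-Lipschitz on $\operatorname{ri}K(\omega)$. As they converge in $L^1(m_\omega)$, they converge there locally uniformly.

Consequently $Z^{(z)}=\phi(\omega,X_0)$ with $\phi(\omega,\cdot)$ continuous on $\operatorname{ri}K(\omega)$. If $Z^{(z)}\ne0$, then $z$ is an eigenvalue of the facet, and so $z^{k_i}\to1$. The conclusion therefore holds for every $Z^{(z)}$. Since the shift is an isometry, it holds on their closed span, which contains $Z$. ∎

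The next result passes from the facet to the whole state space.

**Proposition 4.3.** *If $N_i,N_i'\to\infty$ and $\|Z_{N_i}-Z_{N_i'}\|_{L^1}\to0$, then $\mathbb E[\mathsf d(U_{N_i},U_{N'_i})]\to0$.*

*Proof.* Fix $\eta\in\mathbb R^n$. By (E1) and symmetry, it suffices to show that $\mathbb E[(U_{N_i}^*(\eta)-U^*_{N_i'}(\eta))^+]\to0$. We may pass to subsequences freely.

*Step 1: a limit law.* Let $x_0^i$ be a measurable maximizer of $\eta\cdot x-U_{N_i}(x)$, and continue it optimally. For $t\le N_i$,
$$U_{N_i}(x^i_0)=\mathbb E^0\Big[\sum_{r=1}^t\ell_r(x^i_{r-1},x^i_r)\Big]+\mathbb E^0\big[U_{N_i-t}(\theta^t\omega,x^i_t)\big]. \tag{4.4}$$
The left side is at most $\beta(U_{N_i})+\rho|\eta|$. By Lemma 2.7, the means of both terms on the right are bounded below. So they are bounded, uniformly in $i$ and $t$.

Let $k_i=\lfloor\frac12\min\{N_i,N'_i\}\rfloor$, and let $t$ be uniform on $\{0,\dots,k_i-1\}$ and independent of $\omega$. Denote by $\nu_i$ the law on $\Omega\times\mathbf X\times\mathscr C\times\mathscr C$ of
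$$\big(\theta^t\omega,\ x_t^i(\omega),\ U_{N_i-t}(\theta^t\omega,\cdot),\ U_{N'_i-t}(\theta^t\omega,\cdot)\big).$$
Its first marginal is $\mu$, and the others are tight by Lemma 2.7. We may assume that $\nu_i\to\nu$ stably. Write $(\omega,x,u,u')$ for the coordinates.

The functions $\beta(u)$, $\beta(u')$ and $u(x)-\min u$ are nonnegative and l.s.c., with bounded means under $\nu_i$. They are therefore $\nu$-summable.

The measures $\pi^i$ of Lemma 2.4 have cost $O(1/k_i)$, so their stable limits are optimal. Their first marginals are the $(\omega,x)$-marginals of $\nu_i$. By Proposition 2.5, $x\in K(\omega)$ holds $\nu$-a.s.

*Step 2: $u=u'$ on $K(\omega)$, $\nu$-a.s.* We begin with a continuity property. If $\beta(u)$ and $u(y)$ are finite, then $(1-s)y+s\sigma\varepsilon\mathbb B$ lies in $\operatorname{int}\operatorname{dom}u$. By (E1),
$$(y,u)\mapsto u((1-s)y)\quad\text{and}\quad(y,u)\mapsto S'_su(y)\quad\text{are continuous at such points.} \tag{4.5}$$

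Adjoin to $\nu_i$ and to $\nu$ a coordinate $y$ whose conditional law, given the other coordinates, is $m_\omega$. Stable convergence is preserved. Since $U_N(X_0)$ is bounded in $L^1$, the argument of Step 1 shows that $u(y)$ and $u'(y)$ are finite $\nu$-a.s.

We have $\|Z_{N_i-t}-Z_{N'_i-t}\|_{L^1}=\|Z_{N_i}-Z_{N'_i}\|_{L^1}$. So Lemma 4.1 and (4.5) yield
$$\int\min\big\{1,\ |u((1-s)y)-u'((1-s)y)|\big\}\,d\nu\le2Cs .$$
An l.s.c. convex function is continuous along segments of its domain. Letting $s\to0$ gives $u(y)=u'(y)<\infty$ a.s.

Thus, for $\nu$-a.e. $(\omega,u,u')$, the two functions are finite and equal on a dense subset of $K(\omega)$. By convexity, their restrictions to $\operatorname{ri}K(\omega)$ are finite and continuous, hence equal. Taking limits along segments extends the equality to $K(\omega)$.

*Step 3: comparison.* Fix $s$ and let $\Delta_s=S_s'u'(x)-u(x)$. By Steps 1 and 2, $u'(x)=u(x)<\infty$ holds $\nu$-a.s. By (4.5), $\Delta_s$ is upper semicontinuous at $\nu$-a.e. point. By (2.3), $\Delta_s\le2s\beta(u')$ at these points. Item 3 of Lemma 2.7 shows that $\Delta_s^+$ is uniformly integrable under the $\nu_i$, for large $i$. Therefore
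$$\limsup_i\int\Delta_s^+\,d\nu_i\le2s\int\beta(u')\,d\nu. \tag{4.6}$$

Apply (2.4) to $U_{N'_i-t}$, with $k=t$ and with $(sq^t,s)$ in place of $(s,s')$. Then use (2.1) along $x^i$, and (4.4). We obtain
$$U_{N_i'}\big((1-sq^t)x^i_0\big)\le U_{N_i}(x_0^i)+\mathbb E^0\big[(S'_sU_{N'_i-t}-U_{N_i-t})(\theta^t\omega,x^i_t)\big]+s(b+\mathcal P^tb).$$
For $t=0$ this follows directly from (2.3). Use $(1-sq^t)x_0^i$ as a competitor in the definition of $U^*_{N'_i}(\eta)$, take positive parts and expectations, and average over $t$:
$$\mathbb E\big[(U_{N_i}^*(\eta)-U^*_{N_i'}(\eta))^+\big]\le\int\Delta_s^+\,d\nu_i+s(\rho|\eta|+2\bar b).$$
By (4.6), letting $i\to\infty$ and then $s\to0$ completes the proof. ∎

We can now state the main results. They refer to the original data, without the normalizations $\hat x=0$ and (2.2). For a matrix $O$, let $\Gamma$ be the closure of $\{O^N:N\in\mathbb Z\}$.

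**Theorem 4.4 (Value iteration).** *Assume (A), (B) and Assumptions 2.1 and 2.2. There is an orthogonal $n\times n$ matrix $O$ with the following property. For every random terminal cost $f$ there is a map $\Phi$ from $\Gamma$ to the random elements of $\mathscr C$, continuous for the metric $\mathbb E[\mathsf d]$, such that*
$$\mathbb E\Big[\mathsf d\Big(\mathcal T^Nf-\mathbb E^0\Big[\sum_{t=1}^N\ell_t(\bar x_{t-1},\bar x_t)\Big],\ \Phi(O^N)\Big)\Big]\to0 .$$
*The same conclusion holds for any matrix that governs the facet.*

*Proof.* Let $O$ govern the facet; Proposition 3.2 provides an orthogonal one. Suppose that $N_i\to\infty$ and $O^{N_i}\to\gamma$. By Lemma 4.2, $\{Z_{N_i}\}$ is Cauchy in $L^1$. By Proposition 4.3, $\{U_{N_i}\}$ is Cauchy for $\mathbb E[\mathsf d]$, so it converges.

Interlacing two sequences shows that the limit depends only on $\gamma$. Call it $\Phi(\gamma)$. Every $\gamma\in\Gamma$ is the limit of some $O^{N_i}$ with $N_i\to\infty$, because $\Gamma$ is a compact group. A diagonal argument shows that $\Phi$ is continuous. Finally, each sequence of horizons has a subsequence with $O^{N_i}\to\gamma$. Along it, both $U_{N_i}$ and $\Phi(O^{N_i})$ tend to $\Phi(\gamma)$. ∎

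**Theorem 4.5 (The value function and its subgradients).** *Under the same hypotheses and with the same $O$, let $g$ be a proper l.s.c. convex function that is finite near $\mathbb E[\hat x]$. There is a continuous $\Psi:\Gamma\to\mathscr C$ such that*
$$\mathsf d\big(\mathbf V_N-N\lambda,\ \Psi(O^N)\big)\to0 .$$
*Whenever $N_i\to\infty$ and $O^{N_i}\to\gamma$, the graph of $\partial\mathbf V_{N_i}$ converges to that of $\partial\Psi(\gamma)$. If $g$ is finite everywhere, then*
$$\mathbf V_N(\xi)=N\lambda+\Psi(O^N)(\xi)+o(1)$$
*locally uniformly on the interior of $\mathbf D=\bigcap_N\operatorname{dom}\mathbf V_N$, and this interior contains $\mathbb E[\hat x]$.*

*Proof.* We return to the normalizations. Adapted trajectories in $\mathbf X$ form a weakly compact subset of $L^2$, on which the cost is weakly l.s.c. Hence $\mathbf V_N\in\mathscr C$.

Let $U_N^p$ correspond to $f(x)=p\cdot x$. By (2.1) and measurable selection,
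$$\mathbf K_N(\eta,p):=\mathbb E[(U_N^p)^*(\eta)]=\sup_x\ \mathbb E\Big[\eta\cdot x_0-\sum_{t=1}^N\ell_t(x_{t-1},x_t)-p\cdot x_N\Big].$$
The zero trajectory has finite cost, and $g$ is continuous at $0$. Fenchel duality in the variable $\mathbb E[x_N]\in\mathbb R^n$ therefore gives
$$\mathbf V_N^*(\eta)=\min_p\{\mathbf K_N(\eta,p)+g^*(p)\}. \tag{4.7}$$

Decreasing $\varepsilon$ preserves Assumption 2.2 and does not change the facet. We may thus assume that $g^*(p)\ge2\varepsilon|p|-C$. By Lemma 2.7, $\mathbf K_N(\eta,p)\ge-\varepsilon|p|-2\bar b$, and $\mathbf K_N(\eta,p)$ is bounded in $N$ for fixed $\eta$ and $p$. So, for fixed $\eta$, the minimizers in (4.7) stay in a bounded set.

The functions $\mathbf K_N$ are equi-Lipschitz. If $O^{N_i}\to\gamma$, Theorem 4.4 shows that $\mathbf K_{N_i}$ converges locally uniformly. By (4.7), $\mathbf V_{N_i}$ converges in $\mathscr C$. The map $\Psi$ is now obtained as in Theorem 4.4, and the assertion on subgradients is (E1).

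Suppose that $g$ is finite. Assumption 2.2 gives $\varepsilon\mathbb B\subset\mathbf D$. Let $\xi\in\mathbf D$ and $s\in(0,1]$. Take $f=0$, and let $j$ be as in item 3 of Lemma 2.7. There is $x_0$ with mean $\xi$ and $\mathbb E[U_j(x_0)]<\infty$. For $N\ge j$,
$$\mathbf V_N((1-s)\xi)\le\mathbb E[U_j(x_0)+\zeta_{j,N}]+\sup_{\mathbf X}g ,$$
and the right side is bounded in $N$. Hence every $\Psi(\gamma)$ is finite on $(1-s)\mathbf D$ for all $s$, and so on $\operatorname{int}\mathbf D$. The last assertion follows from (E1) and the compactness of $\Gamma$. ∎

The group $\Gamma$ is a finite union of tori of dimension at most $\lfloor n/2\rfloor$. For $n=1$ we have $O=\pm1$, so $\mathbf V_N-N\lambda$ converges along the even horizons and along the odd ones. Whenever the method of characteristics of [2] applies, Theorem 4.5 also describes the long-time behavior of the mean initial data of Hamiltonian trajectories.

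### 4.1 Sharpness

**Example 4.6 (Every matrix occurs).** Let $O$ be orthogonal, and let $\ell(x,y)=|y-Ox|$ for $|x|,|y|\le1$. Here and in the next examples, $\ell=+\infty$ elsewhere. Assumption 2.2 holds with $\hat x=0$. For every 1-Lipschitz convex $g$ we have $\mathbf V_N(\xi)=g(O^N\xi)$ when $|\xi|\le1$. Thus $\mathbf V_{N_i}$ converges for all such $g$ if and only if $O^{N_i}$ converges.

**Example 4.7 (Relaxation and Assumption 2.1 are needed).** Let the $w_t$ be independent fair signs, and let $\ell=|y-w_1Ox|$ for $|x|,|y|\le1$. For $f(x)=|p\cdot x|$ with $|p|=1$ we get $U_N(x)=|p\cdot O^Nx|$, which in general oscillates.

However, the only two-sided adapted trajectory with zero stage costs is $0$. Indeed, such a trajectory satisfies $\mathbb E[x_t\mid w_{t-k},\dots,w_t]=0$ for all $k$. So ordinary trajectories cannot detect the oscillation.

If instead all the signs are revealed in advance, Assumption 2.1 fails. For $f(x)=p\cdot x$ we then have $U_N(x)=w_1\cdots w_N\,p\cdot O^Nx$, and no subsequence converges in probability.

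**Example 4.8 (Assumption 2.2 is needed).** Let $\ell(x,y)=-\sqrt{x-y}$ for $0\le y\le x\le1$, and let $g=0$. Then $\lambda=0$ and $\mathbf V_N(\xi)=-\sqrt{N\xi}$ on $[0,1]$.

### 4.2 Convergence and periodicity

**Theorem 4.9.** *Under the hypotheses of Theorem 4.4, the matrix in Theorems 4.4 and 4.5 can be chosen as follows.*

1. *If $L_1=L^0+\varphi(v)$, with $L^0$ convex and $\varphi$ finite and strictly convex, then $O=I$.*
2. *Let $\mathbf C$ be a compact convex set with nonempty interior. If $\ell$ is the restriction to $\mathbf C\times\mathbf C$ of a finite convex integrand $\ell^0$ that is summable at each point and differentiable in $x$, then $O=I$.*
3. *If $\ell(\omega,\cdot,\cdot)$ is submodular on $\mathbb R^{2n}$, then $O$ is a permutation matrix.*

*Thus $\mathbf V_N-N\lambda$ converges in the first two cases. In the third it is asymptotically periodic, and its period is the order of a permutation of $n$ letters.*

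*Proof.* *Item 1.* By Proposition 2.5, $h'=h$ on $\vec F$. Apply Remark 3.3 with $\Lambda=J=I$.

*Item 2.* In view of Proposition 4.3, it suffices to prove that $Z_1=Z_0$. For $N\ge1$, the functions $U_N$ are Lipschitz on the (translated) set $\mathbf C$, with a common summable constant. So Lemma 4.1 also holds with $s=0$.

The variables $e_N=\Sigma_1+\mathcal P(U_{N-1}(X_0))-U_N(X_0)$ are nonnegative, and their means telescope to a finite sum. Hence $e_N\to0$ a.s. The function $\chi(y)=\mathbb E[\ell^0(y,X_1)\mid\mathscr H_0]$ is differentiable. Using $X_1$ as a competitor in the definition of $\mathcal T$ gives
$$U_N(y)-U_N(X_0)\le\chi(y)-\chi(X_0)+e_N\qquad\text{for all }y\in\mathbf C.$$

Fix a typical $\omega$, and consider the uniform limit points of $U_N(\omega,\cdot)-U_N(\omega,0)$. Each is convex and, up to a constant, is touched from above by $\chi$ at $X_0\in\operatorname{ri}K(\omega)$, for $\mathbb Q_\omega$-a.e. path. Their restrictions to $K(\omega)$ are therefore differentiable, with the same gradient, on a common dense set. By upper semicontinuity of the subdifferential, any two of them have the same gradient wherever both are differentiable. So they differ by a constant on $K(\omega)$.

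It follows that the oscillation of $U_{N+1}-U_N$ on $K(\omega)$ tends to $0$. Hence $Z_{N+1}-Z_N$ differs from an $\mathscr A$-measurable variable by a term that tends to $0$ in probability. But it is independent of $\mathscr A$, and its law does not depend on $N$. It is therefore constant, and its mean is $0$.

*Item 3.* Let $\xi_1,\xi_2$ be independent samples from $\pi_\omega$. By submodularity, the laws of $\xi_1\wedge\xi_2$ and $\xi_1\vee\xi_2$ are relaxed stationary trajectories with total cost at most $2\lambda$. Both are thus optimal, and $F(\omega)$ is a sublattice. Working near a point of $\operatorname{ri}F(\omega)$, we see that $\vec F(\omega)$ is a vector sublattice of $\mathbb R^{2n}$.

Such a space has a basis of nonnegative vectors with disjoint supports, unique up to order and positive factors. The nonzero first components of these vectors form the corresponding basis of $\vec K(\omega)$. The nonzero second components form that of $\vec K(\theta\omega)$. So $\vec F(\omega)$ is a partial matching between the two bases.

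A basis vector whose successive matches stop in the future, or in the past, belongs to $D(\omega)$. Let $\Lambda(\omega)$ list the coordinates along the remaining basis vectors, each scaled to unit variance under $m_\omega$. Then (3.2) holds with permutation matrices $J(\omega)$, and Remark 3.3 applies. ∎

## 5 Applications to linear-convex problems

Consider the problem
$$\begin{cases}\text{Minimize}&\mathbb E\Big[\sum_{t=0}^{N-1}c(\theta^t\omega,x_t,u_t)\Big]+g(\mathbb E[x_N])\ \text{ over adapted }(x,u),\\ \text{subject to}&x_{t+1}=Ax_t+Bu_t+\zeta\circ\theta^{t+1},\qquad\mathbb E[x_0]=\xi .\end{cases} \tag{LC}$$
Here $\zeta$ is bounded and $\mathscr G_0$-measurable, so each control is chosen before the next disturbance is revealed. The function $g$ is finite and convex. The stage cost $c$ is a normal convex integrand for $\mathscr G_0$, bounded below by a summable function, with domain in a fixed ball of radius $r$. State, control and mixed constraints are encoded in that domain. Let $\mathbf V^{LC}_N$ be the value function.

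**Assumption 5.1.** The pair $(A,B)$ is stabilizable. The dynamics has a stationary adapted solution $(\hat x,\hat u)\circ\theta^t$ such that $c$ is bounded above by a summable function on a ball of fixed radius around $(\hat x,\hat u)$.

**Theorem 5.2.** *Suppose that Assumptions 2.1 and 5.1 hold. Suppose also that $c=c^0+\varphi(Hx,u)$, where $c^0$ is convex, $\varphi$ is finite and strictly convex, and $H$ is a matrix, possibly zero. Let $E\subset\mathbb R^n$ be spanned by the real and imaginary parts of the vectors $h\in\mathbb C^n$ such that*
$$Ah=zh\ \text{ for some }|z|=1,\qquad Hh=0 .$$
*There is a constant $\lambda$ such that $\mathbf V^{LC}_{N_i}-N_i\lambda$ epi-converges whenever $N_i\to\infty$ and $(A|_E)^{N_i}$ converges. In particular, $\mathbf V_N^{LC}-N\lambda$ and $\partial\mathbf V^{LC}_N$ converge if $(H,A)$ has no unobservable eigenvalue on the unit circle other than $1$.*

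*Proof.* Take $(x,u)$ as the state. Set $\ell((x,u),(x',u'))=c(x,u)$ if $x'=Ax+Bu+\zeta\circ\theta$ and $|u'|\le r$, and $+\infty$ otherwise. Conditions (A) and (B) hold.

Let $\Theta$ be a stabilizing feedback. The linear map
$$(e,e')\mapsto\big(Ae+Be',\ \Theta(Ae+Be')\big)$$
has the same nonzero eigenvalues as $A+B\Theta$. It is therefore a strict contraction for some norm, which gives Assumption 2.2.

By Proposition 2.5, every vector of $\vec K(\omega)$ has the form $(h,0)$ with $Hh=0$. Consequently $h'=Ah$ on $\vec F(\omega)$. Each point of $K(\omega)$ lies on a two-sided path with steps in the facet. The difference of two such paths is a bounded two-sided solution of $h_{t+1}=Ah_t$ with $Hh_t=0$. By the Jordan decomposition, such a solution lies in $E$. Hence $\vec K(\omega)\subset E\times\{0\}$.

The map $A|_E$ is diagonalizable over $\mathbb C$ with unimodular eigenvalues, so it belongs to a compact group. Apply Remark 3.3 with $\Lambda$ a projection onto $E$ and $J=A|_E$. It shows that $A|_E$ governs the facet. Since $(\mathbf V_N^{LC})^*(\eta)=\mathbf V_N^*(\eta,0)$, Theorem 4.5 completes the proof. ∎

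### 5.1 Special case: the constrained linear-quadratic problem

Let $c(\omega,x,u)=x^\top Px+u^\top Ru$ on a uniformly bounded closed convex constraint set, with $P$ positive semidefinite and $R$ positive definite. Theorem 5.2 applies with $H=P^{1/2}$. So, under Assumptions 2.1 and 5.1, the only possible frequencies come from the unobservable unimodular eigenvalues of $(P,A)$, whatever the constraints and the noise.

These frequencies can appear even for a controllable system. Let $A$ be any orthogonal matrix, let $u=(u',u'')\in\mathbb R^n\times\mathbb R$, and consider
$$x_{t+1}=Ax_t+u_t',\qquad|x_t|\le1,\qquad|u'_t|\le u''_t-1\le1,\qquad P=0,\quad R=I .$$
Assumption 5.1 holds at $\hat x=0$ and $\hat u=(0,\frac32)$. The stage cost is at least $1+2|u'|$, with equ
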